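# The Zhang–Ni Augmented Lagrangian Method with Inexact Steps: Sublinear Local Convergence and a Critical Exponent for the Multiplier Test

Claude

*Autonomous unpublished manuscript*

The augmented Lagrangian method of Zhang and Ni updates its multiplier only when the constraint violation is below a threshold, and then halves the threshold. We study runs that converge to a KKT point satisfying LICQ and second-order sufficiency, whose multiplier is interior to the safeguarding box. With the inexact steps that the method allows, the worst-case number of iterations needed for accuracy $\varepsilon$ is $\varepsilon^{-1}(\log(1/\varepsilon))^{1/2+o(1)}$. This order is attained, along a sequence of tolerances, by a single run on a convex quadratic program in two variables. We then replace halving by the thresholds $(j+1)^{-p}$. For steps whose predicted reduction is at least a fixed multiple of their squared length, the penalty parameter is bounded in all such runs if and only if $p<3/2+\sqrt2$.

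## 1. Introduction

The problem studied here is

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

with twice continuously differentiable $f:R^n\to R$ and $c:R^n\to R^m$. Its Lagrangian and augmented Lagrangian (AL) functions are

$$l(x,\lambda)=f(x)-\lambda^Tc(x),\qquad L(x,\lambda,\sigma)=l(x,\lambda)+\frac\sigma2\|c(x)\|^2.\tag{2}$$

AL methods go back to Hestenes [1] and Powell [2]. Their advantage over the quadratic penalty method is local: near a nondegenerate solution they converge linearly with a bounded penalty parameter. For methods that minimize $L$ accurately between multiplier updates, results of this kind were proved by Conn et al. [3], Andreani et al. [4], and Fernández and Solodov [5].

Other variants take one step on a quadratic model of $L$ and then reconsider the parameters (see [6–8]). The method of Zhang and Ni [9] descends from the trust region methods [6, 7]. It combines a regularized model, a Cauchy decrease condition, a version of Yuan's penalty rule [10], and least squares multipliers. The multiplier is updated only if $\|c(x_{k+1})\|\le R_k$, and each update halves $R_k$. The theorems of [9] concern accumulation points. They give no rate and do not decide whether the penalty parameter stays bounded at a nondegenerate solution.

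Later work gives global complexity bounds for linearized AL methods with a fixed penalty parameter [11, 12] and for an adaptive method with inner minimizations [13]. These methods have no such multiplier test. We know of no earlier sharp local rate for the method of [9], or of a characterization of the polynomial threshold sequences that keep its penalty parameter bounded.

*Definition 1.* A KKT point $x^*$ with multiplier $\lambda^*$ is *regular* if the Jacobian $A(x^*)$ of $c$ has full row rank and $\nabla^2_{xx}l(x^*,\lambda^*)$ is positive definite on its null space. For a sequence $x_k\to x^*$, let $T(\varepsilon)$ be the first $k$ with $\|x_k-x^*\|\le\varepsilon$.

Put $\ell=\log(1/\varepsilon)$ and $p^*=3/2+\sqrt2\approx2.914$. For runs converging to a regular point with $\lambda^*$ interior to the safeguarding box, we prove the following.

1. With halving, $T(\varepsilon)=O(\varepsilon^{-1}\sqrt{\ell\log\ell})$ (Theorem 11). A run with specially chosen admissible steps has $T(\varepsilon)=\Omega(\varepsilon^{-1}\sqrt\ell/\log\ell)$ along a sequence $\varepsilon\to0$ (Theorem 14).
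2. Suppose that the $j$th threshold is $(j+1)^{-p}$ and that the predicted reduction is at least a fixed multiple of the squared step length. Then a bounded penalty parameter is guaranteed exactly when $p<p^*$ (Theorems 8 and 13). So $p=2$ is safe and $p=3$ is not. If the final penalty parameter is large enough, convergence is R-linear (Theorem 12).
3. The failure of halving does not need specially chosen steps. For suitable parameters and an open set of starting points, plain gradient steps on a quadratic program have errors that oscillate between $k^{-3+o(1)}$ and $k^{-2+o(1)}$ (Theorem 16). With an approximate Hessian, the penalty parameter can diverge even for exact steps (Example 17).

The cause is that nearly feasible iterates use up thresholds faster than they approach the solution. The multiplier is then frozen until the penalty parameter has grown. The larger penalty parameter slows the next nearly feasible phase, which uses up still more thresholds.

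Section 2 states the algorithm, Section 3 proves the upper bounds, Section 4 gives the examples, and Section 5 concludes.

*Notations.* Norms are Euclidean, $c_k=c(x_k)$, and $A_k=A(x_k)$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The letters $C$ and $a$, with or without subscripts, denote positive constants.

## 2. Algorithm

Let $B_k$ be positive semidefinite. Put $\Phi_k=L(\cdot,\lambda_k,\sigma_k)$, $\tilde g_k=\nabla\Phi_k(x_k)$, and $\tilde B_k=B_k+\sigma_kA_k^TA_k$. The predicted and actual reductions of a step $s_k$ are

$$\mathrm{Pred}_k=-\tilde g_k^Ts_k-\tfrac12s_k^T(\tilde B_k+\mu_kI)s_k,\qquad \mathrm{Ared}_k=\Phi_k(x_k)-\Phi_k(x_k+s_k).\tag{3}$$

Let $\lambda(x)$ denote a minimizer of $\|\nabla f(x)-A(x)^T\lambda\|$. A *schedule* is a positive nonincreasing sequence $r_0,r_1,\dots$.

*Algorithm 2.*

*Step 0 (initialization).* Fix $0<\gamma_1<\gamma_2<1$, $0<\theta_1<1\le\theta_2<\theta_3$, $D>0$, a bounded box $\Lambda$, and a schedule. Take $x_0$, $\lambda_0\in\Lambda$, $\sigma_0\ge1$, and $\mu_0>0$. Throughout, $R_k=r_j$, where $j$ counts the multiplier updates before iteration $k$.

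*Step 1 (termination).* Stop if $\tilde g_k=0$ and $A_k^Tc_k=0$.

*Step 2 (trial step).* Take any $s_k$ with

$$\mathrm{Pred}_k\ge\frac{\|\tilde g_k\|^2}{4}\min\left\{\frac1{\|\tilde B_k\|},\frac1{\mu_k}\right\},\tag{4}$$

and let $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, with $\rho_k=1$ if $\tilde g_k=0$. If $\rho_k\ge\gamma_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. Multiply $\mu_k$ by $\theta_1$, $\theta_2$, or $\theta_3$ according as $\rho_k\ge\gamma_2$, $\gamma_1\le\rho_k<\gamma_2$, or $\rho_k<\gamma_1$.

*Step 3 (penalty parameter).* If

$$\sigma_k\mathrm{Pred}_k<D\min\left\{\frac{\|c_k\|\max\{1,\|\tilde g_k\|\}}{\mu_k},\|c_k\|^2\right\},\tag{5}$$

set $\sigma_{k+1}=2\sigma_k$; we call this an *increase*. Otherwise $\sigma_{k+1}=\sigma_k$.

*Step 4 (multiplier).* If $\|c_{k+1}\|\le R_k$, let $\lambda_{k+1}$ be the projection of $\lambda(x_{k+1})$ onto $\Lambda$; we call this an *update*. Otherwise $\lambda_{k+1}=\lambda_k$. Return to Step 1 with $k+1$.

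*Remark 3.* The method of [9] is the case of the *halving schedule* $r_j=2^{-j}\max\{\|c_0\|,1\}$. Its auxiliary parameter is $\delta_k=D/\sigma_k^2$, and (4) is its condition (18). We evaluate the multiplier at $x_{k+1}$, as in formula (22) of [9]. Formula (30) there has $x_k$ instead, which we read as a misprint; see also Remark 15.

## 3. Local Convergence

*Assumptions.* (A1) $f$ and $c$ are twice continuously differentiable.

(A2) The matrices $B_k$ are positive semidefinite and $\|B_k\|\le M$.

(A3) The run is infinite, $x_k$ converges to a regular KKT point $x^*$, and $\lambda^*$ is interior to $\Lambda$.

These hold throughout the section. The next assumption is used only where stated.

(A4) $\mathrm{Pred}_k\ge\kappa\|s_k\|^2$ for some $\kappa>0$ and all $k$.

Exact steps, Cauchy steps, and truncated conjugate gradient steps satisfy $\mathrm{Pred}_k=\frac12s_k^T(\tilde B_k+\mu_kI)s_k$. They therefore satisfy (A4) whenever these matrices are uniformly positive definite.

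For a triple $(x,\lambda,\sigma)$, write $\tilde g=\nabla_xL$ and

$$d=\|x-x^*\|,\qquad e=\|\lambda-\lambda^*\|,\qquad z=\sigma c-(\lambda-\lambda^*),\qquad Q=d^2+\sigma\|c\|^2.$$

We use two merit functions:

$$H=L(x,\lambda,\sigma)-f(x^*)+\frac{e^2}{2\sigma}+\frac{Ke^2}{\sigma^2},\qquad F=L(x,\lambda(x),\sigma)-f(x^*).$$

Up to a constant, $F$ is Fletcher's function [14]. In Lemmas 4–6, the level $\bar\sigma$ and the constants in $\lesssim$ depend only on the problem and on $\Lambda,M,D,\gamma_i,\theta_i$, and on $\kappa$ when (A4) is used. We enlarge $\bar\sigma$ finitely many times.

**Lemma 4.** *There are a ball $U$ about $x^*$ and constants $K,\bar\sigma$ with the following properties. For $x\in U$, $\lambda\in\Lambda$, and $\sigma\ge1$,*

$$d+\|z\|+e/\sigma\lesssim\|\tilde g\|+\|c\|.\tag{6}$$

*If $\sigma\ge\bar\sigma$, then*

$$H\asymp d^2+\frac{\|z\|^2}\sigma+\frac{e^2}{\sigma^2},\qquad H+\frac{e^2}\sigma\asymp Q+\frac{e^2}\sigma.\tag{7}$$

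*If moreover $\lambda=\lambda(x)$, then*

$$e\lesssim d,\qquad\|\tilde g\|\gtrsim\sigma\|c\|,\qquad H\asymp F\asymp Q.\tag{8}$$

*Proof.* Choose $U$ so that, on $U$, $A(x)$ has uniformly full row rank and $\lambda(x)$ is Lipschitz with values in $\Lambda$. We have $\tilde g=\nabla_xl(x,\lambda^*)+A(x)^Tz$. Hence $(\tilde g,c)$ is the image of $(x-x^*,z)$ under the nonsingular KKT matrix, up to an error $o(1)(d+\|z\|)$ as $x\to x^*$. Together with $e\le\|z\|+\sigma\|c\|$, this gives (6) for small $U$.

By second-order sufficiency, there is $K_0$ with $l(x,\lambda^*)-f(x^*)+K_0\|c\|^2\asymp d^2$ near $x^*$. Completing the square gives

$$H=l(x,\lambda^*)-f(x^*)+\frac{\|z\|^2}{2\sigma}+\frac{Ke^2}{\sigma^2}.$$

Since $\|c\|^2\le2(\|z\|^2+e^2)/\sigma^2$, the first part of (7) holds with $K=2K_0+1$ and $\bar\sigma\ge8K_0$. The second part follows from the definition of $z$.

If $\lambda=\lambda(x)$, then $e\lesssim d$, and $\tilde g$ is the orthogonal sum of $\nabla f-A^T\lambda$ and $\sigma A^Tc$. Also $F=l(x,\lambda^*)-f(x^*)+\frac\sigma2\|c\|^2+O(d\|c\|)$. These facts and (7) give (8) for large $\bar\sigma$. $\square$

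**Lemma 5.** *If $S_k$ is the number of successful iterations before iteration $k$, then*

$$k=O(1+S_k+\log\sigma_k).\tag{9}$$

*For all large $k$, an iteration without an increase satisfies*

$$\mathrm{Pred}_k\gtrsim(\|\tilde g_k\|^2+\|c_k\|^2)/\sigma_k,\tag{10}$$

*and an iteration with an increase and with $\sigma_k\ge\bar\sigma$ satisfies*

$$R_k<\|c_k\|\asymp d_k\asymp e_k/\sigma_k,\qquad H_k\lesssim e_k^2/\sigma_k^2.\tag{11}$$

*Proof.* Let $x_k\in U$. Since $\mathrm{Pred}_k\ge0$, we have $\|s_k\|\le2\|\tilde g_k\|/\mu_k\lesssim\sigma_k/\mu_k$. If $\mu_k\ge\sigma_k$, the trial segment therefore lies in a fixed compact set. On that set $\|\nabla^2\Phi_k\|\le C_0\sigma_k$ with $C_0\ge1$, so

$$\mathrm{Ared}_k-\mathrm{Pred}_k\ge\tfrac12(\mu_k-C_0\sigma_k)\|s_k\|^2.$$

Thus $\mu_k\ge C_0\sigma_k$ forces $\mu_{k+1}=\theta_1\mu_k$, and $\mu_k\le\theta_3C_0\sigma_k$ for all large $k$. As $\mu_k\ge\mu_0\theta_1^{S_k}\theta_3^{k-S_k}$, (9) follows.

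Now (4) gives $\mathrm{Pred}_k\gtrsim\|\tilde g_k\|^2/\sigma_k$. The full rank of $A_k$ gives $\mu_k\|c_k\|\lesssim\sigma_k\|c_k\|\lesssim1+\|\tilde g_k\|$, so the minimum in (5) is $\asymp\|c_k\|^2$. This proves (10).

At an increase we get $c_k\ne0$ and $\|\tilde g_k\|\lesssim\|c_k\|$. By (6), $d_k+\|z_k\|\lesssim\|c_k\|$, so $e_k\asymp\sigma_k\|c_k\|$ for large $\bar\sigma$. Also $\|c_k\|\lesssim d_k$, and (7) bounds $H_k$. Finally, (8) excludes $\lambda_k=\lambda(x_k)$ for large $\bar\sigma$. Hence iteration $k-1$ made no update, and $\|c_k\|>R_{k-1}=R_k$. $\square$

The next estimate holds however the updates are spaced.

**Lemma 6.** *Suppose that the schedule is halving or that (A4) holds. Let $k'$ be sufficiently large, let $k\ge k'$, and let $\sigma_{k'}=\sigma_k=\sigma\ge\bar\sigma$. If $N$ of the iterations $k',\dots,k-1$ are successful, then*

$$d_k^2+\frac{e_k^2}{\sigma^2}\lesssim\Gamma\min\{1,\sigma\exp(-aN/\sigma)\},\qquad\Gamma=Q_{k'}+\frac{e_{k'}^2}\sigma+\sigma R_{k'}^2.\tag{12}$$

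*Proof.* For fixed $\lambda$ and $\sigma$, the functions $H$ and $L$ differ by a constant. By (6), (7), and (10), each successful iteration $t$ in the given range satisfies

$$H(x_{t+1},\lambda_t,\sigma)\le\exp(-a_1/\sigma)H(x_t,\lambda_t,\sigma).\tag{13}$$

If there is no update, (12) follows. Otherwise let $t_0<\dots<t_J$ be the indices $t\in(k',k]$ for which iteration $t-1$ makes an update.

*Before $t_0$.* Let $k'\le t\le t_0$, with $N'$ successes in $[k',t)$. Evaluate $H$ at $(x_t,\lambda_{k'},\sigma)$. By (7) and (13),

$$Q(x_t)\lesssim H+e_{k'}^2/\sigma\lesssim\min\{\Gamma,\sigma H\}\lesssim\Gamma\min\{1,\sigma\exp(-a_1N'/\sigma)\}.\tag{14}$$

The bound for $t=t_0$ also holds for $\sigma R_{t_0}^2$. This is trivial if $t_0=k'+1$. Otherwise it follows from $R_{t_0}<\|c_{t_0-1}\|$ and (14) at $t_0-1$.

*Between updates.* In this part, subscripts $i$ on $Q,F,W,V$ refer to the index $t_i$. Let the block $[t_i,t_{i+1})$ contain $N_i$ successes with total actual reduction $\Delta_i$, and put $\xi_i=\|x_{t_{i+1}}-x_{t_i}\|$. A block with $N_i=0$ changes only $R$, so let $N_i\ge1$.

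From (13), and from (8) and (10) at the first success,

$$\Delta_i\gtrsim\min\{N_i/\sigma,1\}Q_i+\sigma\|c_{t_i}\|^2.\tag{15}$$

Let $H'$ be the value of $H$ at the end of the block, before the update. Then $e_{t_i}/\sigma\lesssim\sqrt{H'}$ and $e_{t_i}\lesssim\sqrt{Q_i}$. Hence

$$Q_{i+1}\lesssim H'+\sqrt{H'Q_i}\lesssim\exp(-a_1N_i/(2\sigma))Q_i.\tag{16}$$

In particular $\xi_i^2\lesssim Q_i$. The update changes $L$ by $(\lambda_{t_i}-\lambda_{t_{i+1}})^Tc_{t_{i+1}}$, so

$$F_{i+1}\le F_i-\Delta_i+C\xi_i\|c_{t_{i+1}}\|.\tag{17}$$

Put $W=F-\eta\sigma\|c\|^2$. By (8) and (15), a small constant $\eta>0$ ensures $W\asymp Q$ and $\eta\sigma\|c_{t_i}\|^2\le\Delta_i/2$. Young's inequality in (17) then gives

$$W_{i+1}\le W_i-\Delta_i/2+C\xi_i^2/\sigma.\tag{18}$$

Suppose first that (A4) holds. If $N_i\le\sqrt\sigma$, the Cauchy–Schwarz inequality gives $\xi_i^2\lesssim N_i\Delta_i\le\sqrt\sigma\Delta_i$. If $N_i>\sqrt\sigma$, then $\xi_i^2\lesssim Q_i\lesssim\sqrt\sigma\Delta_i$ by (15). For large $\bar\sigma$ we thus have $W_{i+1}\le W_i-\Delta_i/4$. Use this with (15) when $N_i/\sigma$ is below a large constant, and use (16) otherwise. The result is

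$$W_{i+1}\le\exp(-a_2N_i/\sigma)W_i.$$

Suppose instead that the schedule is halving. The same case distinction, with $\xi_i^2\lesssim W_i$ in (18), gives

$$W_{i+1}\le\exp((C_1-a_2N_i)/\sigma)W_i.\tag{19}$$

Since $\xi_i^2\lesssim\sigma\Delta_i$ and $\|c_{t_{i+1}}\|\le R_{t_i}$, (17) also gives $F_{i+1}\le F_i-\Delta_i/2+C_2\sigma R_{t_i}^2$. For $V=F+2(C_2+1)\sigma R^2$, halving therefore yields

$$V_{i+1}\le V_i-\Delta_i/2-\sigma R_{t_i}^2\le\exp(-a_3/\sigma)V_i.\tag{20}$$

If at most $a_2\sum N_i/(2C_1)$ blocks contain a success, multiply the inequalities (19). Otherwise multiply the inequalities (20).

Under either hypothesis we obtain

$$Q_J\lesssim(Q_0+\sigma R_{t_0}^2)\exp\Big(-a_4\sum N_i/\sigma\Big).$$

Combining this with (14), and with (8) and (13) on $[t_J,k)$, proves (12). $\square$

In the rest of this section, constants may depend on the run.

### 3.1. Runs with $\sigma_k\to\infty$

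Let $k_1<k_2<\cdots$ be the iterations with an increase. Put $\tau_\nu=\sigma_{k_\nu}=2^{\nu-1}\sigma_0$ and $\omega_\nu=e_{k_\nu}$. *Stage* $\nu$ consists of the iterations $k_{\nu-1},\dots,k_\nu-1$. It is *active* if it contains an update. Since $c_k\to0$, infinitely many stages are active.

**Lemma 7.** *Suppose that $\sigma_k\to\infty$, and that the schedule is halving or (A4) holds. For all large $\nu$:*

*(i) $d_{k_\nu}\asymp\omega_\nu/\tau_\nu\gtrsim R_{k_\nu}$.*

*(ii) If $k_{\nu-1}<k\le k_\nu$ and $[k_{\nu-1},k)$ contains $N$ successes, then $d_k^2\lesssim\exp(-aN/\tau_\nu)$.*

*(iii) $\omega_\nu\lesssim\omega_{\nu-1}/\sqrt{\tau_\nu}$ if stage $\nu$ is active, and $\omega_\nu=\omega_{\nu-1}$ otherwise.*

*(iv) $k_\nu\lesssim\tau_\nu(\nu+\log(1/\omega_\nu))$.*

*Proof.* Part (i) is (11). Put $k'=k_{\nu-1}+1$. Iteration $k_{\nu-1}$ does not raise $H$ for the old parameters, so (7) and (11) give

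$$d_{k'}+R_{k'}\lesssim\omega_{\nu-1}/\tau_\nu,\qquad e_{k'}\lesssim\omega_{\nu-1}.$$

Lemma 6 thus applies with $\Gamma\lesssim\omega_{\nu-1}^2/\tau_\nu$. It gives (ii), and also $d_k\lesssim\omega_{\nu-1}/\sqrt{\tau_\nu}$ for $k'\le k\le k_\nu$. Since $e\lesssim d$ after an update, (iii) follows. In particular, $\omega_\nu$ is eventually nonincreasing and tends to zero.

By (i) and (ii), stage $\nu$ has $O(\tau_\nu(\nu+\log(1/\omega_\nu)))$ successes. Summing over the stages and using (9) gives (iv). $\square$

**Theorem 8.** *Suppose that (A1)–(A4) hold and that $r_j\gtrsim(j+1)^{-p}$ for some $0<p<p^*$. Then $\{\sigma_k\}$ is bounded.*

*Proof.* Suppose that $\sigma_k\to\infty$. Let $\nu_1<\nu_2<\cdots$ be the active stages, and put $E_i=\log_2(1/\omega_{\nu_i})$ and $P_i=\nu_1+\dots+\nu_i$. By Lemma 7(iii),

$$E_i\ge(\tfrac12-o(1))P_i.$$

Neither $\lambda$ nor $R$ changes in an inactive stage. Lemma 7(i) at $\nu=\nu_{i+1}-1$ therefore gives

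$$\omega_{\nu_i}/\tau_{\nu_{i+1}}\gtrsim R_{k_{\nu_i}}\gtrsim k_{\nu_i}^{-p}.$$

Taking logarithms and using Lemma 7(iv), we get

$$E_i+\nu_{i+1}\le p\nu_i+p\log_2(\nu_i+E_i)+O(1).$$

The last two terms are $o(E_i)$. Hence $\nu_{i+1}+(\frac12-o(1))P_i\le p\nu_i$. With $y_i=\nu_{i+1}/P_i$, this reads

$$\left(y_i+\tfrac12-o(1)\right)\left(1+\frac1{y_{i-1}}\right)\le p.$$

It follows that $y=\liminf y_i$ is finite and positive. Along a subsequence with $y_{i-1}\to y$ we obtain

$$p\ge\left(y+\frac12\right)\left(1+\frac1y\right)=\frac32+y+\frac1{2y}\ge\frac32+\sqrt2,$$

a contradiction. $\square$

**Lemma 9.** *If the schedule is halving and $\sigma_k\to\infty$, then $T(\varepsilon)=O(\varepsilon^{-1}\sqrt{\ell\log\ell})$.*

*Proof.* Let $\nu$ be the first index with $d_{k_\nu}\le\varepsilon$. It tends to infinity as $\varepsilon\to0$. By Lemma 7(ii), each stage $\nu'\le\nu$ has $O(\tau_{\nu'}\ell)$ successes before $T(\varepsilon)$. Put $\omega=\omega_{\nu-1}$. Then (9) and Lemma 7(i) give

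$$T(\varepsilon)\lesssim\tau_\nu\ell,\qquad\tau_\nu\lesssim\omega/\varepsilon.\tag{21}$$

Let $\bar\nu\le\nu-1$ be the last active stage before $\nu$, so that $\omega_{\bar\nu}=\omega$. Lemma 7(iii) gives $\tau_{\bar\nu}\lesssim\omega^{-2}$, and then (iv) gives $k_{\bar\nu}\lesssim\omega^{-2}\log(1/\omega)$. Since $R_{k_{\nu-1}}\ge2^{-k_{\bar\nu}}$, part (i) gives $\tau_\nu\lesssim2^{k_{\bar\nu}}$. Thus $\nu\lesssim\omega^{-2}\log(1/\omega)$, which implies

$$\omega\lesssim\sqrt{(\log\nu)/\nu}.$$

If $\tau_\nu\le\varepsilon^{-1/2}$, the claim follows from the first part of (21). Otherwise $\nu\gtrsim\ell$, so $\omega\lesssim\sqrt{(\log\ell)/\ell}$, and (21) again gives the claim. $\square$

### 3.2. Runs with Bounded $\{\sigma_k\}$

**Lemma 10.** *If the schedule is halving and $\{\sigma_k\}$ is bounded, then $T(\varepsilon)=O(\ell^2)$.*

*Proof.* We consider only large $k$, for which $\sigma_k$ is constant. It need not exceed $\bar\sigma$. Put $\varphi_k=\Phi_k(x_k)-f(x^*)$, which tends to zero. By (6) and (10), a successful iteration satisfies

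$$\mathrm{Ared}_k\gtrsim d_k^2+e_k^2\gtrsim|\varphi_k|+d_k^2.\tag{22}$$

Before $T(\varepsilon)$, each success between two updates therefore lowers the bounded quantity $\varphi_k$ by at least $a(|\varphi_k|+\varepsilon^2)$. So there are $O(\ell)$ such successes between two updates. After $O(\ell^2)$ successes, either $T(\varepsilon)$ has been reached or $R_k\le\varepsilon^3$.

Let $Z_k$ be the sum of $\mathrm{Ared}_t$ over the successful $t\ge k$. Telescoping and halving give

$$Z_k=\varphi_k+\sum_{t\ge k}(\lambda_t-\lambda_{t+1})^Tc_{t+1}\le\varphi_k+CR_k.$$

By (22), a successful iteration thus satisfies $Z_{k+1}\le(1-a)Z_k+CR_k$ and $d_k^2\lesssim Z_k$. Once $R_k\le\varepsilon^3$, another $O(\ell)$ successes give $d_k^2\lesssim\varepsilon^3$. Now apply (9). $\square$

Lemmas 9 and 10 give the upper bound for the original method, without (A4).

**Theorem 11.** *Under (A1)–(A3), every run with the halving schedule satisfies*

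$$T(\varepsilon)=O\left(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}\right).$$

**Theorem 12.** *Suppose that (A1)–(A3) hold, and that the schedule is halving or (A4) holds. If $\sigma_k$ is eventually a constant $\sigma\ge\bar\sigma$, then $(x_k,\lambda_k)$ converges R-linearly to $(x^*,\lambda^*)$. In particular, this holds under the hypotheses of Theorem 8 if $\sigma_0\ge\bar\sigma$.*

*Proof.* By (9), $S_k\gtrsim k$ for large $k$. Apply Lemma 6 with a fixed large $k'$. $\square$

## 4. Examples and Lower Bounds

All examples use the problem

$$\min_{x=(u,v)}\ \tfrac12(u+v)^2\quad\text{s.t.}\quad v=0.\tag{23}$$

Its unique solution $x^*=0$, $\lambda^*=0$ is regular. With $w=u+v$ and $z=\sigma v-\lambda$,

$$L=\frac{w^2}2+\frac{z^2-\lambda^2}{2\sigma},\qquad\tilde g=(w,w+z),\qquad\lambda(x)=w.$$

We take $\Lambda\supseteq[-1,1]$ and $\mu_0\le1/10$. The parameters $\gamma_i,\theta_i$ are arbitrary. Except in Example 17, $B_k$ is the exact Hessian. Then $\mathrm{Ared}_k=\mathrm{Pred}_k+\mu_k\|s_k\|^2/2$, so every step is accepted and $\mu_k$ decreases. All iterates will have $|v|\le1$, so (5) becomes

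$$\sigma\,\mathrm{Pred}<Dv^2.\tag{24}$$

Since $\|\tilde B_k\|\ge\sigma_k$, the inequality $\mathrm{Pred}\ge\|\tilde g\|^2/(4\sigma)$ implies (4). A prime on $u,v,w,z$ denotes the value after a step, before $\lambda$ and $\sigma$ change.

### 4.1. Sharpness of Theorems 8 and 11

**Theorem 13.** *Let $D>0$, and let the schedule satisfy $r_j\le C_0j^{-p^*}$ for $j\ge1$. For every sufficiently large integer $\sigma_0$, there is a run on (23) satisfying (A1)–(A4) in which $\sigma_k\to\infty$ and*

$$\|x_k\|\gtrsim k^{-(1+\sqrt2)/2}\quad\text{for infinitely many }k.$$

*Proof.* Call a step *admissible* if $\mathrm{Ared}\ge\|s\|^2/10+\|\tilde g\|^2/(4\sigma)$. Such a step satisfies (4), (A4) with $\kappa=1/20$, and $\mathrm{Pred}\ge\mathrm{Ared}/2$. We have $\|s\|^2\le2(w-w')^2+3(v-v')^2$ and $(w+z)^2\le5w^2+\frac54z^2$. Hence a step is admissible if

$$\frac{w^2-w'^2}2+\frac{z^2-z'^2}{2\sigma}\ge\frac{(w-w')^2}5+\frac{(z-z')^2}{\sigma^2}+\frac{3w^2}{2\sigma}+\frac{5z^2}{16\sigma}.\tag{25}$$

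We use four moves. The last two columns give $\sigma$ times the two sides of (25), up to factors $1+o(1)$ as $\sigma\to\infty$.

| Move | Used when | Result | Left side | Right side |
|---|---|---|---|---|
| I | $v=0$, $\lambda=w$ | $w'=(1-2/\sigma)w$, $v'=0$ | $2w^2$ | $\frac{29}{16}w^2$ |
| II | any point | $w'=(1-2/\sigma)w$, $z'=0$ | $2w^2+\frac12z^2$ | $\frac32w^2+\frac5{16}z^2$ |
| III | $z=\lambda$, $w=O(\lambda/\sigma)$ | $w'=\lambda/(2\sqrt\sigma)$, $z'=0$ | $\frac{30}{80}\lambda^2$ | $\frac{29}{80}\lambda^2$ |
| IV | $w,\lambda=O(\sqrt\sigma\,v)$ | $w'=w$, $v'=0$ | $\frac12\sigma^2v^2$ | $\frac5{16}\sigma^2v^2$ |

All four are admissible when $\sigma_0$ is large. By (24), a move from $v=0$ causes no increase. Neither does move III or IV, since there $\sigma\,\mathrm{Pred}\gtrsim\sigma^2v^2$. Move II from a point with $z=0$ and $w,\lambda>0$ has $\sigma\,\mathrm{Pred}=(2+o(1))w^2$. It causes an increase exactly when

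$$w<\big(\sqrt{D/2}+o(1)\big)\lambda/\sigma.\tag{26}$$

After that doubling, $z=\lambda$ and $w=O(\lambda/\sigma)$, so move III is available.

Start from $x_0=(1,0)$ and $\lambda_0=1$. The run consists of cycles $i=0,1,\dots$. Cycle $i$ begins with $v=0$, $\lambda=w>0$, and a penalty parameter $\pi_i$. It has three phases.

*(a)* Make move I exactly $\pi_i$ times. Each of these iterations makes an update, and $w$ keeps at least $1/8$ of its value. Let $b_i$ and $R^{(i)}$ be the resulting multiplier and threshold. Then $R^{(i)}\le C_0\pi_i^{-p^*}$. We verify below that

$$b_i/R^{(i)}>\pi_i.\tag{27}$$

*(b)* Repeat the following until an update occurs: make move II until there is an increase, and then make move III once. Each of these moves ends at $v=b_i/\sigma$, where $\sigma$ is the value used in the move. By (27), the first update occurs at a move III, namely at the first value $\sigma=\pi_{i+1}$ with $b_i/\sigma\le R^{(i)}$.

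*(c)* Now $v=b_i/\pi_{i+1}$ and $\lambda=w=b_i/(2\sqrt{\pi_{i+1}})$. Make move IV. It causes an update and produces the initial state of cycle $i+1$.

The construction gives

$$\frac{b_i}{R^{(i)}}\le\pi_{i+1}<\frac{2b_i}{R^{(i)}},\qquad\frac{b_i}{16\sqrt{\pi_{i+1}}}\le b_{i+1}\le\frac{b_i}{2\sqrt{\pi_{i+1}}}.\tag{28}$$

Put $\beta=(1+\sqrt2)/2$ and $\zeta=p^*-\beta=1+1/\sqrt2$. Then $\beta/\zeta+1/2=\beta$. We prove by induction that

$$b_i\ge256C_0\pi_i^{-\beta}.\tag{29}$$

For $i=0$ this holds when $\sigma_0$ is large, because $b_0\ge1/8$. If it holds for $i$, then $b_i/R^{(i)}\ge256\pi_i^\zeta$. This gives (27), so the cycle can be completed, and $\pi_{i+1}\ge256\pi_i^\zeta$. By (28),

$$b_{i+1}\ge256C_0\,\frac{256^{\beta/\zeta}}{16}\,\pi_{i+1}^{-\beta/\zeta-1/2}\ge256C_0\pi_{i+1}^{-\beta}.$$

Thus there are infinitely many cycles and $\sigma_k\to\infty$. All iterates of cycle $i+1$ are $O(b_i)$, so $x_k\to0$. At the end of phase (a) we have $k\ge\pi_i$ and $\|x_k\|=b_i$, and (29) gives the last assertion. $\square$

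**Theorem 14.** *For the halving schedule, the run of Theorem 13 satisfies*

$$T(\varepsilon)\gtrsim\frac{\sqrt{\log(1/\varepsilon)}}{\varepsilon\,\log\log(1/\varepsilon)}$$

*along a sequence $\varepsilon\to0$. Hence neither the power of $\varepsilon$ nor the power of $\log(1/\varepsilon)$ in Theorem 11 can be improved, even under (A4).*

*Proof.* Here $r_j=2^{-j}$, so Theorem 13 applies. Counting updates gives

$$\log_2(1/R^{(i)})=\pi_0+\dots+\pi_i+2i\asymp\pi_i.$$

Put $\varepsilon_i=R^{(i)}/2$ and $\ell_i=\log(1/\varepsilon_i)$. By (28) and (29), $\log\pi_{i+1}\asymp\pi_i\asymp\ell_i$. The same relations give, for large $i$,

$$b_{i-1}\gtrsim\pi_{i-2}^{-\beta}\pi_{i-1}^{-1/2}\ge\frac1{\pi_{i-1}},\qquad b_i\gtrsim\frac{b_{i-1}}{\sqrt{\pi_i}}\gtrsim\frac1{\sqrt{\ell_i}\log\ell_i}.$$

In any cycle $i'\le i$, the iterates of phase (a) have norm at least $b_{i'}>R^{(i')}$. Those produced in phase (b) have $v\ge b_{i'}/\pi_{i'+1}>R^{(i')}/2$. So accuracy $\varepsilon_i$ is not reached before phase (c) of cycle $i$.

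For large $i$ we have $\pi_{i+1}\ge4\pi_i$. Phase (b) then contains a move III with $\sigma=\pi_{i+1}/2$. The moves II that follow must reduce $w$ from $b_i/(2\sqrt\sigma)$ to the level (26), which takes $\Omega(\sigma\log\sigma)$ iterations. Therefore

$$T(\varepsilon_i)\gtrsim\pi_{i+1}\log\pi_{i+1}\gtrsim\frac{b_i\ell_i}{\varepsilon_i}\gtrsim\frac{\sqrt{\ell_i}}{\varepsilon_i\log\ell_i}.\qquad\square$$

*Remark 15.* Theorems 13 and 14 remain true if Step 4 uses $\lambda(x_k)$. In move I one then has $\lambda=(1+O(1/\sigma))w$, and before move IV one has $\lambda=O(b_i/\sigma)$. The leading terms in the table and the relations (28) are unchanged.

### 4.2. Gradient Steps and Exact Steps

In the next result the steps follow a fixed elementary rule.

**Theorem 16.** *Apply Algorithm 2 to (23) with the halving schedule, $D=100$, a sufficiently large $\sigma_0$, and $s_k=-\tilde g_k/(3\sigma_k)$. Let $0<v_0\le u_0/2$ and $\lambda_0=u_0+v_0\le1$. Then (4) and (A1)–(A4) hold, $\sigma_k=k^{1+o(1)}$, and*

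$$\liminf_{k\to\infty}\frac{\log(1/\|x_k\|)}{\log k}=2,\qquad\limsup_{k\to\infty}\frac{\log(1/\|x_k\|)}{\log k}=3.$$

*Proof.* Since $\|\tilde B+\mu I\|\le\sigma+3$, we have $\|\tilde g\|^2/4\le\sigma\,\mathrm{Pred}\le\|\tilde g\|^2/3$ for $\sigma\ge6$. This gives (4) and (A4). By (24), for $v>0$ an increase occurs if $\|\tilde g\|\le17v$, and only if $\|\tilde g\|<20v$. With $h=w+z$ and $h'=w'+z'$, the step is

$$u'=u-\frac w{3\sigma},\qquad v'=v-\frac h{3\sigma}=\frac23v+\frac{\lambda-w}{3\sigma},\qquad h'=\frac23h-\frac{w+h}{3\sigma}.\tag{30}$$

*Part 1: invariants.* We claim that all iterates satisfy

$$\lambda\ge w,\qquad h\ge-w/10,\qquad0<v\le u.\tag{31}$$

This is true initially. At a point satisfying (31), we have $h\le\sigma v$, and (30) gives

$$1-\frac2{3\sigma}\le\frac{u'}u\le1-\frac1{3\sigma},\qquad v'\ge\frac23v,\qquad w-w'\ge\frac{0.3w}\sigma,\qquad h'\le\frac23h-\frac{0.3w}\sigma.\tag{32}$$

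For large $\sigma$ it also gives $h'\ge-w'/10$ and $v'/u'\le v/u+1/\sigma$. An increase raises $h$, and an update sets $\lambda=w$ and $h=\sigma v$. So only $v\le u$ could fail first.

Suppose that it first fails at index $t$. Let $t'<t$ be the last index with $v/u\le0.9$, and let $t'\le i\le t-2$. An update at iteration $i$ gives $v_{i+2}=\frac23v_{i+1}$. At an increase without an update, $w_i,|h_i|<20v_i$, and (30) gives $v_{i+2}=(\frac56+O(1/\sigma_i))v_i$. Either event would give $v_{i+2}/u_{i+2}<0.9$, so neither occurs.

Hence $\sigma$ is constant on $[t',t-1]$, and $t-t'\ge\sigma/10$. By (32),

$$h_{t-2}/u_{t-2}\le\sigma(0.7)^{\sigma/10-2}\le1.$$

Then $\|\tilde g_{t-2}\|\le3u_{t-2}\le4v_{t-2}$, which forces an increase at iteration $t-2$. This contradiction proves (31).

In particular, $u_k$, $w_k$, and $\lambda_k$ are nonincreasing, and $\|x_k\|\asymp u_k$. Since $\sigma v=\lambda-w+h$, every iteration $k$ with an increase satisfies

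$$u_k\asymp v_k\asymp\lambda_k/\sigma_k.\tag{33}$$

*Part 2: updates.* There are infinitely many updates. Otherwise $u_k\ge v_k$ would stay above a fixed threshold. Then (32) would give $\sigma_k\to\infty$, and (30) would give $v_k\to0$, a contradiction.

An iteration with an update multiplies $v/R$ by at least $4/3$, and any other iteration ends with $v>R$. So $v_k\ge R_k$ for all large $k$, and we consider only such $k$. Call $k$ an *update time* if iteration $k-1$ makes an update. At update times, $R_k\le v_k\le2R_k$.

As $(4/3)^3>2$, three consecutive updates are impossible. For an update time $k$ there is therefore $i\in\{k-1,k-2\}$ with $\lambda_i-w_i\ge w_{i-1}-w_i$. By (30) and (32),

$$R_k\gtrsim w_k/\sigma_k^2.\tag{34}$$

A *gap* is the set of iterations $[k,k')$ between consecutive update times. Write $\sigma,\lambda,R$ for the values at $k$, so that $\lambda=w_k$.

Suppose that $\lambda\le\sigma^2R/2$. Then $h_k=\sigma v_k$, and $h_{k+1}\ge\sigma v_k/3$, so there is no increase at $k$ or $k+1$. If $k'>k+1$, then

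$$v_{k+2}=\frac49v_k+\frac{\lambda+\sigma v_k}{9\sigma^2}\le R.$$

So such a gap has at most two iterations and no increase. By (34), every other gap satisfies

$$R\asymp\lambda/\sigma^2.\tag{35}$$

*Part 3: gaps without an increase.* Here $u_{k'}=(1-O(1/\sigma))u_k$. This is clear for gaps of length at most two. For the others it follows from (35), because $\lambda-w_{k'-1}\le3\sigma v_{k'}\le3\sigma R$ and $v_{k'-1}\le3R/2$.

Each such gap therefore multiplies $u/R$ by at least $3/2$. At update times $1\le u/R\lesssim\sigma^2$, so only $O(\log\sigma)$ such gaps can occur in succession. Together they change $u$ by a bounded factor. Hence infinitely many gaps contain an increase.

*Part 4: gaps with an increase.* Let $i$ be the last iteration of the gap with an increase, and put $\hat\sigma=2\sigma_i$. For $i<t\le k'$ we have $w_t\le w_i\le\lambda/2$, so (30) and (33) give $v_t\asymp\lambda/\hat\sigma$. Since $v_{k'}\asymp R$, (35) gives $\hat\sigma\asymp\sigma^2$.

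We have $h_{i+1}\le\hat\sigma u_{i+1}$. By (32), $h_t$ becomes nonpositive within $O(\log\hat\sigma)$ further iterations and stays so while the gap lasts. A step with $h_t\le0$ does not lower $v$ and cannot end the gap. Hence $k'-i=O(\log\hat\sigma)$, and $u_{k'}\asymp u_i\asymp\lambda/\hat\sigma$.

*Part 5: rates.* Let $\pi_j$ and $b_j$ be the initial penalty parameter and the multiplier of the $j$th gap with an increase. Parts 3 and 4 give

$$\pi_{j+1}\asymp\pi_j^2,\qquad b_{j+1}\asymp b_j/\pi_{j+1}.$$

Thus $b_{j+1}\pi_{j+1}^2\asymp b_j\pi_j^2$. Since $\pi_j$ grows doubly exponentially, $b_j=\pi_j^{-2+o(1)}$. By (33) and the monotonicity of $u_k$,

$$\sigma_k^{-3-o(1)}\le u_k\le\sigma_k^{-2+o(1)}.$$

The exponent $3$ is attained at the first increase of each such gap, and the exponent $2$ at the last.

It remains to compare $k$ with $\sigma_k$. By (32), $k/\sigma_k\lesssim\log(u_0/u_k)\lesssim\log\sigma_k$. By (33) and the monotonicity of $\lambda_k$, $u$ at least halves over a fixed number of doublings. By (32), this takes $\Omega(\sigma_k)$ iterations. Hence $\sigma_k=k^{1+o(1)}$. $\square$

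*Example 17.* With halving, exact steps can also give $\sigma_k\to\infty$. On (23), take any $D>0$, a power of two $\sigma_0\ge8$, $x_0=(2^{-1/4},0)$, $\lambda_0=2^{-1/4}$, and

$$B_k=(2+\sqrt2)\nabla^2f+\mathrm{diag}(0,1)-\mu_kI.$$

These matrices are bounded and positive definite for $\mu_k\le1/10$. The model overestimates $\Phi_k$, so every step is accepted and $\mu_k$ decreases. The exact minimizer of the model is

$$w'=w/\sqrt2,\qquad v'=(v+\lambda)/(\sigma+1).$$

Consequently $q_k=\lambda_k/(\sigma_kR_k)$ is always an odd power of $2^{1/4}$.

Suppose that $\sigma_k$ is eventually constant. There must be infinitely many updates, since otherwise $\mathrm{Pred}_k\to0$ and $v_k\to\lambda/\sigma>0$, which triggers (24). If $q_k\ge2^{1/4}$ for some large $k$, then $v'\ge\lambda/(\sigma+1)>R$ from then on, and there is no further update. So $q_k\le2^{-1/4}$ for all large $k$.

After an update we have $v\le2R$, and hence $v'\le(2+2^{-1/4}\sigma)R/(\sigma+1)\le R$. Thus every late iteration makes an update and multiplies $q_k$ by $\sqrt2$, a contradiction. Therefore $\sigma_k\to\infty$, while $x_k\to0$.

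## 5. Conclusions

Under the step condition of [9], even a regular solution of a quadratic program does not ensure a bounded penalty parameter or linear convergence. Under (A1)–(A3), the worst-case local cost of the halving schedule is $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$, up to powers of $\log\log(1/\varepsilon)$. The sublinear examples use inexact steps. We claim no slow convergence when both the steps and the Hessians are exact.

Under (A1)–(A4), the schedule $(j+1)^{-p}$ guarantees a bounded penalty parameter exactly for $p<3/2+\sqrt2$. The proofs printed in [9] use halving to make the thresholds summable. The range $1<p<3/2+\sqrt2$ keeps this property and, for a sufficiently large initial penalty parameter, also gives R-linear local convergence.
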